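\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\err}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\thelang}{\lambda^{\mathrm{rand}}_{\mathrm{ref}}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Cfg}{\mathit{Cfg}}
\newcommand{\step}{\operatorname{step}}
\newcommand{\exec}{\operatorname{exec}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\stuck}{\operatorname{stuck}}
\newcommand{\rand}{\mathsf{rand}}
\newcommand{\credit}[1]{\mathord{\lightning}(#1)}
\newcommand{\supply}[1]{\mathord{\lightning}_{\bullet}(#1)}
\newcommand{\pure}[1]{\ulcorner #1\urcorner}
\newcommand{\wand}{\mathrel{-\!\!\ast}}
\newcommand{\later}{\mathord{\triangleright}}
\newcommand{\upd}[1]{\mathord{\mid\!\Rrightarrow}_{#1}\,}
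\newcommand{\False}{\mathsf{False}}
\newcommand{\pwp}{\mathsf{wp}}
\newcommand{\twp}{\mathsf{twp}}
\newcommand{\GLM}{\mathsf{GLM}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Short}{\mathsf{Short}}
\newcommand{\Res}{\mathsf{Res}}

\title{Error Credits, One Branch at a Time:\\
A Short Proof of Adequacy for Eris}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many randomized programs are allowed to fail with small probability. The
separation logic Eris bounds this probability using a resource called error
credits. Its guarantees rest on an adequacy theorem, whose original proof
combines error bounds from all branches of an execution. In this paper we give
a proof that follows only one branch.

If a proof holds fewer credits than the true probability of failure, then
however it divides them among the outcomes of a step, some outcome is again
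short of credits. Following such outcomes leads to a contradiction. A single
preservation lemma thereby bounds wrong results and stuck executions, and also
gives total adequacy and the almost-sure termination theorem.

The argument covers the full model of Eris for its sequential language with
discrete sampling, including invariants, higher-order ghost state and
presampling tapes. From Iris it uses only standard, non-probabilistic facts.
The proof has not been mechanized.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A randomized algorithm is often correct only with high probability, so its
specification has to say how likely it is to go wrong. The union bound logic of
Barthe et al.~\cite{ub} records this probability as an index on Hoare triples.
Aguirre et al.~\cite{eris} turn it into a resource. In their logic Eris, built
on Iris~\cite{iris}, the assertion $\credit{\err}$ represents $\err$
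\emph{error credits}. A proof may redistribute its credits among the outcomes
of a random choice as long as their mean does not grow, and it may abandon any
outcome that receives a whole credit.

This bookkeeping is justified by \emph{adequacy}: a program verified with
$\err$ credits fails with probability at most $\err$. The original proof
\cite[\S6.2]{eris} works by aggregation. Underneath the modalities of Iris, it
derives an error bound for every successor of a configuration. It then merges
these bounds with a composition lemma for the probability monad. Total
correctness is handled by a second argument of the same kind. Lohse et
al.~\cite{pra} recently gave a more abstract proof, which fuses successive
credit distributions into one distribution over execution paths. Their proof
takes place in a new logic that supports neither step-indexed resources nor
presampling tapes, so it applies to a fragment of Eris.

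In this paper we prove adequacy of the full logic without composing error
bounds.

\paragraph{Following a shortfall.}
Consider the program
\[
  \mathsf{let}\ n=\rand\ 3\ \mathsf{in}\
  \mathsf{if}\ n\le 1\ \mathsf{then}\ \mathsf{true}\
  \mathsf{else}\ (\rand\ 1 == 0),
\]
which returns $\mathsf{false}$ with probability $1/4$. Suppose that someone
claims to prove, with $1/5$ of a credit, that it returns $\mathsf{true}$. The
four values of $n$ receive at most $4/5$ in total. Hence one of $n=2$ and $n=3$
receives at most $2/5$, although it fails with probability $1/2$. We move to
that branch and forget the others. Its two outcomes again share at most $4/5$,
so the outcome $\mathsf{false}$ cannot be abandoned. There the alleged proof
must establish $\mathsf{false}=\mathsf{true}$.

This is the method of conditional expectations from combinatorics
\cite{es,as}. We use it inside Iris, with the invariant that \emph{the supply
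of credits is strictly below the probability of failure}. Once a successor has
been chosen, the logical resources simply pass to it, as they do along a trace
in the adequacy proof of non-probabilistic Iris.

\paragraph{Contributions.}
We provide:
\begin{itemize}
\item A preservation lemma for this invariant, proved by one averaging argument
  and one induction over the lifting modality of Eris. The required property of
  presampling tapes is proved in full.
\item Derivations from this lemma of the partial adequacy theorem, including
  its bound on getting stuck, and of the total adequacy and almost-sure
  termination theorems of~\cite{eris}.
\end{itemize}
The logic, its model and these theorems are due to Aguirre et al. Our
contribution is the proof.

\paragraph{Outline.}
We fix the language in \S\ref{sec:lang}, state the theorems in
\S\ref{sec:logic} and recall the model in \S\ref{sec:model}. The whole proof is
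in \S\ref{sec:proof}. We compare it with earlier work in \S\ref{sec:related}
and conclude in \S\ref{sec:conclusions}.

\section{Preliminaries and the Language $\thelang$}
\label{sec:lang}

\subsection{Probabilities and Expectations}

A \emph{distribution} on a countable set is a non-negative function $\mu$ whose
sum is at most~$1$. For $f\ge0$ we write $\Ex_\mu[f]=\sum_x\mu(x)f(x)$. The
indicator function of a predicate $R$ is $\mathbf 1_R$, and
$\Pr_\mu[R]=\Ex_\mu[\mathbf 1_R]$. Amounts of credit are non-negative real
numbers throughout. The meta-logic is classical.

\subsection{Operational Semantics and Presampling Tapes}

The language $\thelang$~\cite{eris,clutch} is a sequential ML-like language
with recursion, higher-order store and uniform sampling. A configuration
$\rho=(e,\sigma)\in\Cfg$ consists of an expression and a state. A state
consists of a heap and a finite map from labels $\iota$ to \emph{tapes}. A tape
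has a bound $N$ and holds a finite list of numbers from $\{0,\dots,N\}$.

An expression has at most one decomposition $K[r]$ into an evaluation context
and a redex. Three kinds of redex involve randomness or tapes.
\begin{itemize}
\item $\rand\ N$ returns a uniform element of $\{0,\dots,N\}$ and leaves the
  state unchanged.
\item $\mathsf{tape}\ N$ allocates an empty tape with bound $N$. The fresh
  label is determined by the set of labels in use.
\item $\rand\ N\ \iota$ requires $\iota$ to be allocated. If that tape has
  bound $N$ and is non-empty, its first entry is removed and returned.
  Otherwise the redex behaves like $\rand\ N$.
\end{itemize}
All other reductions are deterministic and neither read nor write tapes. We
need no further information about them.

A configuration that can take a step is \emph{reducible}. Its distribution of
successors $\step(\rho)$ has finite support and sum~$1$. Any other
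configuration is a value or is \emph{stuck}, and has $\step(\rho)=0$. If $e$ is
a value, $\exec_n(e,\sigma)$ is the point mass at $e$. For non-values,
\[
  \exec_0(\rho)=0,\qquad
  \exec_{n+1}(\rho)=\sum_{\rho'}\step(\rho)(\rho')\cdot\exec_n(\rho').
\]
The result distribution $\exec(\rho)$ is the increasing limit of
$\exec_n(\rho)$. Equivalently, give each finite run $\rho_0,\dots,\rho_m$ the
weight $\prod_{i<m}\step(\rho_i)(\rho_{i+1})$. Then $\exec(\rho)(v)$ is the
total weight of the runs from $\rho$ that end in the value $v$. We write
$\stuck(\rho)$ for the total weight of those that end in a stuck configuration.

Programs never add entries to a tape, but proofs may do so by
\emph{presampling}. Suppose that tape $\iota$ has bound $N$ in $\rho$. We write
$\rho\cdot_\iota k$ for $\rho$ with $k$ appended to that tape, and
$\pre_\iota(\rho)$ for the distribution of $\rho\cdot_\iota k$ when $k$ is
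uniform in $\{0,\dots,N\}$.

\section{The Eris Logic}
\label{sec:logic}

Eris adds to Iris the assertion $\credit{\err}$ and a Hoare triple
$\{P\}\,e\,\{\phi\}$ for partial correctness. Its variant Eris$_t$ has a triple
$\langle P\rangle\,e\,\langle\phi\rangle$ for total correctness. Both triples
are Iris propositions, defined in \S\ref{sec:model}, and $\vdash$ is Iris
entailment. The program rules of~\cite{eris} are lemmas about these
definitions. We do not need them, since the theorems below apply to a triple
however it was established. In each theorem, $\phi$ is an arbitrary meta-level
predicate on values.

\begin{theorem}[Adequacy]\label{thm:partial}
If $\vdash\{\credit{\err}\}\,e\,\{\phi\}$, then for every state $\sigma$,
\[
  \Pr\nolimits_{\exec(e,\sigma)}[\neg\phi]+\stuck(e,\sigma)\le\err .
\]
\end{theorem}

In particular each summand is at most $\err$, which is the statement
in~\cite{eris}. Divergence is free in this theorem. In Eris$_t$ it has to be
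paid for as well.

\begin{theorem}[Total Adequacy]\label{thm:total}
If $\vdash\langle\credit{\err}\rangle\,e\,\langle\phi\rangle$, then
$\Pr_{\exec(e,\sigma)}[\phi]\ge1-\err$ for every state $\sigma$.
\end{theorem}

\begin{theorem}[Almost-Sure Termination]\label{thm:ast}
If $\vdash\langle\credit{\err'}\rangle\,e\,\langle\phi\rangle$ for all
$\err'>\err$, then $\Pr_{\exec(e,\sigma)}[\phi]\ge1-\err$ for every state
$\sigma$. In particular, if $\err=0$ then $e$ terminates almost surely.
\end{theorem}

We fix $\phi$ for the rest of the paper.

\section{Semantic Model}
\label{sec:model}

We recall the full model of \cite[Appendix~A]{eris}. We write $\pure{\cdot}$
for the embedding of meta-level propositions, $\later$ for the later modality,
and $\upd{A,B}$ for the fancy update from invariant mask $A$ to mask $B$. The
update $\upd{A,A}$ is abbreviated $\upd{A}$. Entailment between predicates is
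meant pointwise.

\subsection{The Weakest Precondition}

The state interpretation $S(\sigma)$ is the authoritative ghost copy of the
heap and the tapes. Credits live in the authoritative resource algebra over
$(\mathbb R_{\ge0},+)$, in which amounts below $1$ are valid. The assertion
$\credit{\err}$ owns a fragment, and $\supply{\err}$ owns the authoritative
element, that is, the total supply. For an Iris predicate $X$ on expressions,
put
\[
  \Res(X)((e,\sigma),\err)\triangleq S(\sigma)\ast\supply{\err}\ast X(e).
\]
Let $M$ be either $\later$ or the identity $\mathrm{id}$, and define
\begin{align*}
  W_M(X)(e)\triangleq{}
   &\bigl(\pure{e\in\Val}\land\upd{\top}\pure{\phi(e)}\bigr)\lor{}\\
   &\bigl(\pure{e\notin\Val}\land
      \forall\sigma,\err.\ S(\sigma)\ast\supply{\err}\wand{}\\
   &\qquad\upd{\top,\emptyset}
      \GLM\bigl((e,\sigma),\err,\
      \lambda\rho',\err'.\ M\,\upd{\emptyset,\top}\Res(X)(\rho',\err')\bigr)\bigr),
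\end{align*}
where $\GLM$ is given below. The partial weakest precondition $\pwp$ is the
guarded fixed point of $W_{\later}$, and the total one $\twp$ is the least
fixed point of $W_{\mathrm{id}}$. The mask $\top$ and the postcondition $\phi$
stay the same throughout the recursion, so we omit them from the notation. The
triples are
\[
  \{P\}\,e\,\{\phi\}\triangleq\Box(P\wand\pwp(e)),\qquad
  \langle P\rangle\,e\,\langle\phi\rangle\triangleq\Box(P\wand\twp(e)).
\]

\subsection{The Graded Lifting Modality}

To divide a budget $\err$ over a distribution $\mu$, a proof pays $\err_1$ to
exclude the outcomes outside a set $R$, and gives each outcome $\rho'$ a new
budget $\Err(\rho')$. For an Iris predicate $Y$ on configurations and budgets,
this is expressed by
\begin{align*}
  \Split(\mu,\err,Y)\triangleq\exists R,\err_1,\Err.\
   &\pure{\Pr\nolimits_\mu[\neg R]\le\err_1\ \land\
          \err_1+\Ex_\mu[\Err]\le\err}\ast{}\\
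   &\forall\rho'.\ \pure{R(\rho')}\wand
      \upd{\emptyset}\bigl(\pure{\Err(\rho')\ge1}\lor Y(\rho',\Err(\rho'))\bigr),
\end{align*}
where $\Err$ ranges over bounded functions $\Cfg\to\mathbb R_{\ge0}$. The
\emph{graded lifting modality} $\GLM(-,-,Z)$ is the least predicate $G$ such
that
\begin{align}
  \Split(\step(\rho),\err,Z)&\vdash G(\rho,\err)
    &&\text{if $\rho$ is reducible,}\tag{\textsc{step}}\label{eq:step}\\
  \Split(\pre_\iota(\rho),\err,G)&\vdash G(\rho,\err)
    &&\text{if $\iota$ is allocated in $\rho$.}\tag{\textsc{tape}}\label{eq:tape}
\end{align}
The clauses printed in~\cite{eris} are slightly stricter: they have no update
inside $\Split$, and they ask for reducibility in \eqref{eq:tape} too. A
predicate closed under our clauses is also closed under theirs. We use $\GLM$
only through its induction principle, so the proof covers both versions.

\subsection{Facts about Iris}

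Besides the ordinary rules for the connectives, we use the following standard
facts about Iris~\cite{iris}. None of them concerns program execution or
distributions.
\begin{description}
\item[(I1) Modalities.] Updates and $\later$ are monotone. Moreover
  $P\vdash\upd{A}P$ and $\upd{A,B}\upd{B,C}P\vdash\upd{A,C}P$.
\item[(I2) Fixed points.] A guarded fixed point satisfies its defining
  equation. If $F(X)\vdash X$, then the least fixed point of $F$ entails $X$.
\item[(I3) Consistency.] For $\err<1$, there are no $\sigma$ and $n\ge0$ such
  that
  \[
    S(\sigma)\ast\supply{\err}\ast\credit{\err}\ \vdash\
    \upd{\top}\bigl(\upd{\top,\emptyset}\later\,\upd{\emptyset,\top}\bigr)^n\,\False .
  \]
\end{description}
As is customary, entailments are asserted for all choices of ghost names. Fact
(I3) is the usual last step of an Iris adequacy proof. Its left-hand side
consists of valid ghost elements and can therefore be allocated. Allocating
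world satisfaction as well and unfolding the fancy updates would give a proof
of $\False$ under finitely many basic updates and laters. The soundness theorem
of the Iris base logic excludes this.

\section{Adequacy and Almost-Sure Termination}
\label{sec:proof}

We first describe the true probability of failure, then show that a shortfall
of credits survives a step, and finally derive the three theorems.

\subsection{Failure Probabilities}

For $f:\Cfg\to[0,1]$, define $Tf:\Cfg\to[0,1]$ by
\[
  Tf(e,\sigma)\triangleq
  \begin{cases}
    \mathbf 1_{\neg\phi}(e) & \text{if $e$ is a value,}\\
    1 & \text{if $(e,\sigma)$ is stuck,}\\
    \Ex_{\step(e,\sigma)}[f] & \text{if $(e,\sigma)$ is reducible.}
  \end{cases}
\]
We iterate $T$ on the constant functions $0$ and $1$. By induction on $n$,
splitting off the first step, $(T^n0)(\rho)$ is the weight of the runs from
$\rho$ with fewer than $n$ steps that end stuck or in a value violating $\phi$.
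In the same way, $(T^{n+1}1)(\rho)=1-\Pr_{\exec_n(\rho)}[\phi]$. By monotone
convergence,
\begin{align}
  \sup_n\,(T^n0)(\rho)&=\Pr\nolimits_{\exec(\rho)}[\neg\phi]+\stuck(\rho),
    \label{eq:partial}\\
  g(\rho)\triangleq\lim_n\,(T^n1)(\rho)&=1-\Pr\nolimits_{\exec(\rho)}[\phi].
    \label{eq:total}
\end{align}
The sums in $T$ are finite, so $T$ commutes with pointwise limits and $Tg=g$.

We need to know that presampling does not change these quantities on average.
The next lemma is a version of the erasure argument of Clutch~\cite{clutch}.

\begin{definition}[Balance]
A function $f:\Cfg\to[0,1]$ is \emph{balanced} if
$\Ex_{\pre_\iota(\rho)}[f]=f(\rho)$ whenever $\iota$ is allocated in $\rho$.
\end{definition}

\begin{lemma}\label{lem:balance}
If $f$ is balanced, so is $Tf$. Consequently $g$ and all $T^n0$ are balanced.
\end{lemma}

\begin{proof}
Let tape $\iota$ have bound $N$ in $\rho=(e,\sigma)$. Appending to a tape does
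not affect which case of $T$ applies, and in the first two cases it does not
affect the result. So let $\rho$ be reducible, and write $\Ex_k$ for the
average over $k\in\{0,\dots,N\}$.

Suppose that $e=K[\rand\ N\ \iota]$ and the tape is empty. Then
$\rho\cdot_\iota k$ steps to $(K[k],\sigma)$ with certainty, while $\rho$ steps
to $(K[k],\sigma)$ for a uniform $k$. Hence
\[
  \Ex_k\,Tf(\rho\cdot_\iota k)=\Ex_k\,f(K[k],\sigma)=Tf(\rho).
\]
In every other case the step either ignores the contents of tape $\iota$ or
removes an entry that was already at its front. It therefore commutes with
appending: $\step(\rho\cdot_\iota k)$ is the image of $\step(\rho)$ under
$\rho'\mapsto\rho'\cdot_\iota k$. As $f$ is balanced,
\[
  \Ex_k\,Tf(\rho\cdot_\iota k)
  =\sum_{\rho'}\step(\rho)(\rho')\,\Ex_k\,f(\rho'\cdot_\iota k)
  =\sum_{\rho'}\step(\rho)(\rho')\,f(\rho')=Tf(\rho).
\]
The last claim holds because constants are balanced, and so are pointwise
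limits of balanced functions.
\end{proof}

\subsection{Preserving a Shortfall}

Our invariant says that $Z$ holds at some configuration with a budget that
falls short of $f$:
\[
  \Short(f,Z)\triangleq\exists\rho,\err.\ \pure{\err<f(\rho)}\ast Z(\rho,\err).
\]
The following lemma chooses the branch. It contains all the credit arithmetic
of the proof.

\begin{lemma}[Choice of an Outcome]\label{lem:choice}
If $f:\Cfg\to[0,1]$ and $\err<\Ex_\mu[f]$, then
$\Split(\mu,\err,Y)\vdash\upd{\emptyset}\Short(f,Y)$.
\end{lemma}

\begin{proof}
Take the witnesses $R,\err_1,\Err$ of $\Split$. Its pure conjunct gives
\[
  \Ex_\mu[\mathbf 1_{\neg R}+\Err]\le\err_1+\Ex_\mu[\Err]\le\err<\Ex_\mu[f].
\]
Reasoning in the meta-logic, we obtain a configuration $\rho'$ with
\[
  \mathbf 1_{\neg R}(\rho')+\Err(\rho')<f(\rho')\le1 .
\]
Thus $R(\rho')$ holds and $\Err(\rho')<f(\rho')\le 1$. Instantiate the
universal quantifier of $\Split$ at $\rho'$. The disjunct $\Err(\rho')\ge1$ is
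false, which leaves $\upd{\emptyset}Y(\rho',\Err(\rho'))$. So $\rho'$ and
$\Err(\rho')$ are the required witnesses.
\end{proof}

\begin{lemma}\label{lem:glm}
If $f$ is balanced and $\err<Tf(\rho)$, then
$\GLM(\rho,\err,Z)\vdash\upd{\emptyset}\Short(f,Z)$.
\end{lemma}

\begin{proof}
By (I2), it suffices to show that
\[
  G(\rho,\err)\triangleq\pure{\err<Tf(\rho)}\wand\upd{\emptyset}\Short(f,Z)
\]
is closed under the two clauses. In both we may assume $\err<Tf(\rho)$.

In \eqref{eq:step}, $\rho$ is reducible, so $Tf(\rho)=\Ex_{\step(\rho)}[f]$.
Lemma~\ref{lem:choice} gives $\upd{\emptyset}\Short(f,Z)$.

In \eqref{eq:tape}, we have $Tf(\rho)=\Ex_{\pre_\iota(\rho)}[Tf]$ by
Lemma~\ref{lem:balance}. Lemma~\ref{lem:choice}, applied to $Tf$, gives
$\upd{\emptyset}\Short(Tf,G)$. By modus ponens,
$\Short(Tf,G)\vdash\upd{\emptyset}\Short(f,Z)$, and the two updates merge by
(I1).
\end{proof}

\begin{lemma}[Preservation]\label{lem:preservation}
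If $f$ is balanced, then for every $X$ and for $M\in\{\later,\mathrm{id}\}$,
\[
  \Short\bigl(Tf,\Res(W_M(X))\bigr)\ \vdash\
  \upd{\top,\emptyset}M\,\upd{\emptyset,\top}\Short\bigl(f,\Res(X)\bigr).
\]
\end{lemma}

\begin{proof}
We hold $S(\sigma)\ast\supply{\err}\ast W_M(X)(e)$ for some $e,\sigma,\err$
with $0\le\err<Tf(e,\sigma)$.

If $e$ is a value, then $Tf(e,\sigma)>0$ means that $\phi(e)$ is false. So
$W_M(X)(e)$ gives $\upd{\top}\False$, which entails $\upd{\top,\emptyset}P$ for
every $P$ by (I1).

Otherwise, we pass $S(\sigma)\ast\supply{\err}$ to $W_M(X)(e)$ and apply
Lemma~\ref{lem:glm} under the update. This gives
\[
  \upd{\top,\emptyset}\exists\rho',\err'.\
  \pure{\err'<f(\rho')}\ast M\,\upd{\emptyset,\top}\Res(X)(\rho',\err').
\]
Whenever $\err'<f(\rho')$, we have
$\Res(X)(\rho',\err')\vdash\Short(f,\Res(X))$. The claim follows by
monotonicity of the modalities.
\end{proof}

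\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Suppose that the bound fails. By \eqref{eq:partial}, there is an $n$ with
$\err<(T^n0)(e,\sigma)\le1$. The triple gives $\credit{\err}\vdash\pwp(e)$.
Since $\pwp$ is a fixed point of $W_{\later}$, we can apply
Lemma~\ref{lem:preservation} to the balanced functions $T^{n-1}0,\dots,T0,0$ in
turn:
\begin{align*}
  S(\sigma)\ast\supply{\err}\ast\credit{\err}
  &\vdash\Short(T^n0,\Res(\pwp))\\
  &\vdash\bigl(\upd{\top,\emptyset}\later\,\upd{\emptyset,\top}\bigr)^n\,
     \Short(0,\Res(\pwp)).
\end{align*}
No budget is negative, so $\Short(0,\Res(\pwp))\vdash\False$. This contradicts
(I3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Let $X$ assert that a shortfall with respect to $g$ is impossible:
\[
  X(e')\triangleq\forall\sigma',\err'.\
  \pure{\err'<g(e',\sigma')}\ast S(\sigma')\ast\supply{\err'}
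  \wand\upd{\top}\False .
\]
By currying, for every predicate $Y$ on expressions,
\begin{equation}\label{eq:curry}
  Y\vdash X\quad\text{if and only if}\quad
  \Short(g,\Res(Y))\vdash\upd{\top}\False .
\end{equation}
The function $g$ is balanced and $Tg=g$. So Lemma~\ref{lem:preservation},
followed by \eqref{eq:curry} for $Y=X$, gives
\[
  \Short\bigl(g,\Res(W_{\mathrm{id}}(X))\bigr)
  \vdash\upd{\top}\Short(g,\Res(X))\vdash\upd{\top}\False .
\]
By \eqref{eq:curry} this says $W_{\mathrm{id}}(X)\vdash X$, and hence
$\twp\vdash X$ by (I2).

If $\err<g(e,\sigma)$, then $\err<1$, and the triple together with
\eqref{eq:curry} for $Y=\twp$ yields
\[
  S(\sigma)\ast\supply{\err}\ast\credit{\err}
  \vdash\Short(g,\Res(\twp))\vdash\upd{\top}\False .
\]
This contradicts (I3) with $n=0$. Thus $g(e,\sigma)\le\err$, which is the claim
by \eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ast}]
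As in~\cite{eris}, apply Theorem~\ref{thm:total} to each $\err'>\err$ and let
$\err'$ decrease to $\err$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Adequacy of error credits.}
Aguirre et al.~\cite[\S6.2]{eris} prove, by induction on $n$, an error bound
for $\exec_n$ under $n$ later modalities. Their inductive step has to collect a
bound from every successor, move the quantifier over successors through the
modalities, and compose the bounds along a monadic bind. Our proof has none of
these three steps, because Lemma~\ref{lem:choice} instantiates the quantifier
once, before the modalities beneath it are entered. Furthermore, a bound on
$\exec_n$ does not distinguish getting stuck from diverging, and total adequacy
needs its own version of their argument. Here all three guarantees share one
induction over the lifting modality.

The closest recent proof is that of Lohse et al.~\cite[\S2.2]{pra}, who also
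bound wrong results and stuck executions together. They introduce resource
algebras with weighted sums and a modality for probabilistic combination. Its
fusion and reindexing laws distribute the credits over all paths of bounded
length, and every failing path receives a whole credit. Their framework unifies
many logics, which we do not attempt. For adequacy of Eris, our proof needs no
such structure, and it includes the higher-order ghost state and the tapes that
their instance leaves out.

Continuous-Eris~\cite{ceris} extends the original step-indexed proof to
additional rules. The Lean implementation of Iris~\cite{irislean} includes a
measure-theoretic program logic for continuous sampling. Our theorems do not
address these extensions.

\paragraph{Presampling tapes.}
Tapes come from Clutch~\cite{clutch}, as does the fact that presampling can be
erased. Lemma~\ref{lem:balance} claims no new idea. Stating erasure as a
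property preserved by $T$ lets a single case distinction serve for results,
stuck configurations and termination.

\paragraph{Conditional expectations and games.}
The operator $T$ is an expectation transformer in the style of
Kozen~\cite{kozen} and Morgan et al.~\cite{mms}, and its two iterations are the
familiar descriptions of partial and total correctness. Choosing outcomes so as
to preserve an inequality between conditional expectations goes back to
Erd\H{o}s and Selfridge~\cite{es}. A closely related view is that of
Ville~\cite{ville} and of Shafer and Vovk~\cite{sv}, in which the probability
of an event is the capital that a gambler needs in order to hold one unit
whenever the event occurs. In those terms an Eris proof is the gambler, and
Lemma~\ref{lem:choice} is the opponent's move. Carrying resources along one
trace and then appealing to consistency is the standard adequacy argument of
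Iris~\cite{iris}. What we add is the use of that move to select the trace
inside the logic. We know of no earlier adequacy proof for error credits that
proceeds in this way.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have derived the adequacy theorems of Eris and Eris$_t$ from one invariant:
a proof that is short of credits remains short along some branch. For partial
correctness the invariant is iterated finitely often, and for total correctness
it is used in one fixed-point induction.

Two directions remain. The first is to mechanize the argument and compare it
with the existing formal development. The second is to find similar invariants
for expected-cost credits, for concurrent programs and for approximate
couplings.

\begin{thebibliography}{99}

\bibitem{eris}
A.~Aguirre, P.~G. Haselwarter, M.~de~Medeiros, K.~H. Li, S.~O. Gregersen,
J.~Tassarotti, and L.~Birkedal.
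Error credits: Resourceful reasoning about error bounds for higher-order
probabilistic programs.
\emph{Proc. ACM Program. Lang.} 8(ICFP), Article 246, 2024.
Full version: arXiv:2404.14223.

\bibitem{as}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{ub}
G.~Barthe, M.~Gaboardi, B.~Gr\'egoire, J.~Hsu, and P.-Y. Strub.
A program logic for union bounds. In \emph{ICALP}, 2016.

\bibitem{ceris}
M.~de~Medeiros, P.~Liu, K.~H. Li, A.~Aguirre, L.~Birkedal, and J.~Tassarotti.
Verifying exact samplers for continuous distributions with a discrete program
logic. arXiv:2605.13526.

\bibitem{irislean}
M.~de~Medeiros, S.~Stepanenko, Z.~Liu, O.~Soeser, F.~Leal, A.~Tang, M.~Vistrup,
R.~Jung, M.~Carneiro, J.~Tassarotti, M.~Sammler, and L.~Birkedal.
Iris in Lean. arXiv:2609.24252.

\bibitem{es}
P.~Erd\H{o}s and J.~L. Selfridge.
On a combinatorial game.
\emph{J. Combin. Theory Ser. A} 14:298--301, 1973.

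\bibitem{clutch}
S.~O. Gregersen, A.~Aguirre, P.~G. Haselwarter, J.~Tassarotti, and L.~Birkedal.
Asynchronous probabilistic couplings in higher-order separation logic.
\emph{Proc. ACM Program. Lang.} 8(POPL), Article 26, 2024.

\bibitem{iris}
R.~Jung, R.~Krebbers, J.-H. Jourdan, A.~Bizjak, L.~Birkedal, and D.~Dreyer.
Iris from the ground up: A modular foundation for higher-order concurrent
separation logic.
\emph{J. Funct. Program.} 28:e20, 2018.

\bibitem{kozen}
D.~Kozen.
A probabilistic PDL.
\emph{J. Comput. Syst. Sci.} 30(2):162--178, 1985.

\bibitem{pra}
J.~Lohse, P.~Liu, D.~Dreyer, D.~Garg, and E.~D'Osualdo.
Probabilistic resource algebras. arXiv:2612.44765.

\bibitem{mms}
C.~Morgan, A.~McIver, and K.~Seidel.
Probabilistic predicate transformers.
\emph{ACM Trans. Program. Lang. Syst.} 18(3):325--353, 1996.

\bibitem{sv}
G.~Shafer and V.~Vovk.
\emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

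\bibitem{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
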